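# Best dictionaries for $m$-term approximation with restricted depth search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be the image of the unit ball of a Banach space $Y$ under a linear operator into an arbitrary Banach space $X$. Suppose that the entropy numbers of $W$ are at most $n^{-r}$. We estimate the error of $m$-term approximation of $W$ from the best dictionary of $N$ elements. Put $k=m\ln(eN/m)$. If $Y$ has type 2 and $r>1/2$, the error is $O(k^{-r})$. If $Y$ is a $p$-convex Banach lattice, $1<p\le2$, and $r>1$, it is $O\big(k^{-r}(1+k^{1/2}N^{-1/p'})\big)$. For $Y=\ell_p$ this is the worst-case order for all $N$ and $m$, so $p'/2$ is the critical exponent of polynomial depth search. Under the same assumptions, for separable $X$, we find dictionaries on which the restricted Chebyshev greedy algorithm with depth $m^a$ has error $O((m\ln m)^{-r})$ in two cases. In the first, $X$ is a Hilbert space, $Y$ is $p$-convex and $a>p'/2$. In the second, $X$ is 2-smooth, $Y$ has type 2 or is 2-convex, and $a>1$.

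## 1. Introduction

Let $X$ be a real Banach space. A countable dictionary in $X$ is a set $\mathcal D=\{\pm g_j\}_{j=1}^\infty$ with $\|g_j\|\le1$ and dense span. We write $\mathcal D(N):=\{\pm g_j\}_{j=1}^N$. For $f\ne0$, let $F_f$ be a functional of norm one with $F_f(f)=\|f\|$. Temlyakov [T2] introduced the Restricted Weak Chebyshev Greedy Algorithm. We use it with a constant weakness parameter $t\in(0,1]$ and search depths $N_m$.

**RWCGA.** Put $f_0:=f$. For $m\ge1$, as long as $f_{m-1}\ne0$:

1) Choose any $\varphi_m\in\mathcal D(N_m)$ with $F_{f_{m-1}}(\varphi_m)\ge t\max_{g\in\mathcal D(N_m)}F_{f_{m-1}}(g)$.

2) Let $G_m$ be a best approximant to $f$ from $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$.

3) Put $f_m:=f-G_m$.

The requirement $N_m\le Cm^a$ is called polynomial depth search [D2]. What any dictionary and any algorithm can achieve at depth $N$ on a class $W\subset X$ is measured by the $(N,m)$-entropy numbers [T1], [T2]:
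$$\epsilon_{N,m}(W,X):=\inf_{\#D\le N}\ \sup_{f\in W}d(f,\Sigma_m(D)),\qquad 1\le m\le N .$$
Here $\Sigma_m(D)$ consists of the linear combinations of at most $m$ elements of $D$. For $N=m$ we get the Kolmogorov width $d_m(W,X)$. We study the order of these numbers, the depth needed for the best possible rate, and whether the RWCGA attains that rate.

Let $e_n(W)$ be the infimum of radii for which $2^n$ balls of $X$ cover $W$. Throughout,
$$\omega(x):=x^{-r}(\ln ex)^b\quad(r>0,\ b\in\mathbb R),\qquad k:=m\ln(eN/m).$$
Thus $m\le k\le N$ and $\binom Nm\le e^k$.

The known general estimates of $\epsilon_{N,m}$ are from below. The following one is in essence Temlyakov's generalization of Carl's inequality [T1]; see also [PW]. We include a proof of this form of it.

**Theorem 1.1.** *If $e_n(W)\asymp\omega(n)$, then $\epsilon_{N,m}(W,X)\ge c\,\omega(k)$ for all $m\le N$.*

We prove converse estimates for classes $W=T(B_Y)$, where $B_Y$ is the unit ball of a Banach space $Y$ and $T:Y\to X$ is linear. We then write $e_n(T)$ and $\epsilon_{N,m}(T)$. Our only assumption on $T$ and $X$ is
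$$e_n(T)\le\omega(n),\qquad n=1,2,\dots\tag{1.1}$$

**Theorem 1.2.** *Let $Y$ have type 2 and let $r>1/2$. For any Banach space $X$ and any $T:Y\to X$ satisfying (1.1),*
$$\epsilon_{N,m}(T)\le C\,\omega(k),\qquad 1\le m\le N.$$
*The constant depends only on $r$, $b$ and the type 2 constant of $Y$.*

A Banach lattice is $p$-convex if $\|(\sum|y_i|^p)^{1/p}\|\le M_p(\sum\|y_i\|^p)^{1/p}$ for all finite families. Examples are $L_s$ and $\ell_\theta(\ell_s)$ with $p\le s,\theta\le\infty$. We put $p'=p/(p-1)$.

**Theorem 1.3.** *Let $Y$ be a $p$-convex Banach lattice, $1<p\le2$, and let $r>1$. For any Banach space $X$ and any $T:Y\to X$ satisfying (1.1),*
$$\epsilon_{N,m}(T)\le C(r,b,p,M_p)\,\omega(k)\big(1+k^{1/2}N^{-1/p'}\big),\qquad 1\le m\le N.$$

By Theorem 1.1 the first term is necessary whenever $e_n(T)\asymp\omega(n)$, for instance for the diagonal operator $(\omega(j))$ on $\ell_p$. The second term is necessary too.

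**Theorem 1.4.** *Let $1<p\le2$ and $r>1/2$. For every $m\le N$ there is $T:\ell_p\to\ell_2$ satisfying (1.1) with*
$$\epsilon_{N,m}(T)\ge c(r,b,p)\,\omega(k)\,k^{1/2}N^{-1/p'}.$$
*For $p=1$ this holds with $(\ln eN)^{-1/2}$ in place of $N^{-1/p'}$.*

These theorems determine the critical depth exponent of every infinite-dimensional Banach lattice.

**Corollary 1.5.** *Let $Y$ be an infinite-dimensional Banach lattice, and let $q_0\in[2,\infty]$ be the infimum of the cotypes of $Y^*$. Let $r>1$, $a>1$, $m\ge2$ and $N=\lceil m^a\rceil$.*

*(i) If $a>q_0/2$, then $\epsilon_{N,m}(T)\le C\omega(m\ln m)$ for all $X$ and all $T:Y\to X$ satisfying (1.1).*

*(ii) If $a<q_0/2$, there are $c,\eta>0$ such that for each $m$ some $T:Y\to\ell_2$ satisfies (1.1) and $\epsilon_{N,m}(T)\ge c\,m^{\eta}\omega(m)$.*

We now return to the algorithm. Let $\rho$ be the modulus of smoothness of $X$.

**Theorem 1.6.** *Let $X$ be separable and infinite-dimensional, $t\in(0,1]$ and $N_m=\lceil m^a\rceil$. Assume one of the following.*

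*(i) $X$ is a Hilbert space, $W=T(B_Y)$ is as in Theorem 1.3, and $a>p'/2$.*

*(ii) $\rho(u)\le\gamma u^2$, $a>1$, and $W$ is bounded with $d_n(W,X)\le C\omega(n)$.*

*Then there is a countable dictionary such that every realization of the RWCGA satisfies*
$$\|f_m\|\le C\,\omega(m\ln m),\qquad f\in W,\ m\ge2 .$$

The condition on $W$ in (ii) holds under Theorem 1.2, and under Theorem 1.3 with $p=2$. If $e_n(W)\asymp\omega(n)$, no dictionary and no algorithm of polynomial depth has a better order. Our dictionaries depend on the class, and their construction is not explicit.

**Example.** Let $\mathbf W^r_p$ be the class of $d$-variate periodic functions with mixed derivative bounded in $L_p$. It is a linear image of $B_{L_p}$. For $1<p,s<\infty$ and $r>1$ its entropy numbers in $L_s$ have order $n^{-r}(\ln en)^{r(d-1)}$ [DTU, Ch. 6]. Hence
$$\epsilon_{N,m}(\mathbf W^r_p,L_s)\asymp k^{-r}(\ln ek)^{r(d-1)}$$
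for all $N\ge m$ if $p\ge2$, and for $N\ge k^{p'/2}$ if $p<2$. The uniform norm is also covered. For $d\ge3$ and $r>1$, the entropy estimate in [MT] gives $\epsilon_{N,m}(\mathbf W^r_\infty,L_\infty)\asymp k^{-r}(\ln ek)^{r(d-1)+1/2}$ for all $N\ge m$.

We add some remarks on earlier work. For $N=m$, bounds of widths by entropy belong to the local theory of Banach spaces [PT], [P], and we do not claim that case of Theorem 1.2 as new. For $N>m$, the upper estimates known to us concern special sets, such as balls of $\ell_p^n$ [DT] and, at the level of exponents, unconditional bodies in Hilbert space [D1]. Siegel and Xu [SX] obtained the rate $m^{-r}$ for the orthogonal greedy algorithm on convex hulls with entropy numbers $O(n^{-r})$, with unrestricted search. Classes on which Riesz dictionaries of polynomial depth miss the entropy rate are given in [EP].

Section 2 treats ellipsoids. The main step is in Section 3, where $T$ is factored through a Hilbert space with control of all entropy numbers. Sections 4 and 5 contain the upper and lower estimates. Section 6 concerns the RWCGA.

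## 2. Approximation of ellipsoids

In a finite-dimensional Hilbert space, $|\cdot|$ is the norm, $B$ the unit ball and $G$ a standard Gaussian vector. We use the following facts from [P] and [LeT, Ch. 1, 3].

**(F1)** Entropy numbers satisfy $e_{i+j}(A+A')\le e_i(A)+e_j(A')$, $e_{i+j}(AA')\le e_i(A)e_j(A')$ and $\|A\|\le2e_1(A)$. If $A$ has rank at most $d$, then $e_{i+j}(A)\le C2^{-j/d}e_i(A)$.

**(F2)** Sudakov's inequality states that $e_i(K)\le C(i+1)^{-1/2}\,\mathbb E\sup_{x\in K}\langle G,x\rangle$ in the Euclidean norm. Its dual form states that, for any seminorm, $B$ is covered by $\exp(C(\mathbb E\|G\|/\tau)^2)$ balls of radius $\tau$.

**(F3)** Anderson's inequality states that translating a symmetric convex set does not increase its measure under a centered Gaussian law. Gaussian isoperimetry shows that $\mathbb P(G\in A)\ge e^{-x}$ implies $\mathbb P\big(G\in A+(\sqrt{2x}+\sqrt{2y})B\big)\ge1-\frac12e^{-y}$.

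**(F4)** Pisier's theorem [P, Ch. 7] states that for $\alpha>1/2$ and every $n$-dimensional normed space $Z$ there is an isomorphism $V:\ell_2^n\to Z$ with $e_i(V),\,e_i(V^{-1})\le C_\alpha(n/(i+1))^\alpha$ for all $i\ge0$.

A positive function $\psi$ on $[1,\infty)$ *has order* $\kappa$ if
$$C^{-1}\lambda^{-C}\le\psi(\lambda x)/\psi(x)\le C\lambda^{-\kappa},\qquad\lambda,x\ge1.$$
Constants below depend on $\psi$ only through $\kappa$ and this $C$. The function $\omega$ has every order less than $r$.

**Theorem 2.1.** *Let $S:\ell_2^M\to X$ satisfy $e_n(S)\le\psi(n)$, $n\ge1$, where $\psi$ has order greater than $1/2$. Then $\epsilon_{N,m}(S)\le C\psi(k)$ for all $m\le N$.*

The first step of the proof follows Kuelbs and Li [KL]. The second selects Gaussian vectors by their correlation with the target, as is done for Euclidean error in [VST].

*Proof.* Assume $S\neq0$ and put $K:=\{x:\|Sx\|\le1\}$. Choose sets $\mathcal N_n\subset B$ of at most $2^n$ points with $B\subset\mathcal N_n+3\psi(n)K$.

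*Step 1.* Define $\tau_n$ by $\mathbb P(G\in\tau_nK)=2^{-n-1}$. Then $\tau_n\to0$. By isoperimetry, $\tau_{2n}K+3\sqrt nB$ has Gaussian measure at least $1/2$. It is covered by $2^n$ translates of $(\tau_{2n}+9\sqrt n\,\psi(n))K$. Anderson's inequality gives $\tau_n\le\tau_{2n}+9\sqrt n\,\psi(n)$, and therefore $\tau_n\le C\sqrt n\,\psi(n)$.

Let $G'$ be the projection of $G$ onto a hyperplane through the origin. Isoperimetry and the one-dimensional tail bound for $|G-G'|$ give an absolute constant $C_0$ with
$$\mathbb P(G'\notin\tau_nK+C_0\sqrt nB)\le e^{-2n}.\tag{2.1}$$

*Step 2.* Let $0<\eta\le1/4$ and suppose $n:=\lfloor\eta k\rfloor\ge1$. Take independent copies $Z_1,\dots,Z_N$ of $G$. Fix a nonzero $x\in\mathcal N_n$ and put $\xi_i:=\langle Z_i,x/|x|\rangle$. Let $I$ index the $m$ largest $|\xi_i|$, and let $\lambda^2:=\sum_{i\in I}\xi_i^2$. Conditioning on the $\xi_i$ shows that
$$\lambda^{-2}\sum_{i\in I}\xi_iZ_i=\frac{x}{|x|}+\frac{G'}\lambda,$$
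where $G'$ is standard Gaussian in $x^\perp$.

Take $m$ disjoint groups of $L=\lfloor N/m\rfloor$ indices. For a small absolute $c_0$, the probability that $\max\xi_i^2\le c_0\ln(eL)$ in a given group is at most $(16eL)^{-1}$. This happens in at least half of the groups with probability at most $2^m(16eL)^{-m/2}\le e^{-k/2}\le e^{-2n}$. Otherwise $\lambda^2\ge c_0k/4$.

Since $2^{n+1}e^{-2n}<1$, some choice of the $Z_i$ avoids both exceptional events for all $x\in\mathcal N_n$. For this choice,
$$B\subset\Sigma_m(\{Z_i\})+C\psi(n)K+C_1\sqrt\eta\,B$$
with an absolute $C_1$. Consequently
$$\epsilon_{2N,2m}(S)\le C_\eta\psi(k)+C_1\sqrt\eta\;\epsilon_{N,m}(S).\tag{2.2}$$

*Step 3.* We prove $\epsilon_{N,m}(S)\le A\psi(k)$ by induction on $m$. For $m\le3/\eta$ we use a net as the dictionary:
$$\epsilon_{N,m}(S)\le e_{\lfloor\log_2N\rfloor}(S)\le C_\eta\psi(k).$$
For $m>3/\eta$ we apply (2.2) to $(\lfloor N/2\rfloor,\lfloor m/2\rfloor)$, whose parameter $k'$ lies in $[k/6,k]$. This gives $\epsilon_{N,m}(S)\le(C_\eta+C\sqrt\eta A)\psi(k)$. It remains to choose $\eta$ small and then $A$ large. $\square$

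## 3. Factorization through a Hilbert space

**Lemma 3.1.** *Let $\psi$ have order $\kappa>\sigma>0$. Let $U=\sum_{j\ge0}U_j$ be a finite sum with $\operatorname{rank}U_j\le2^j$ and*
$$e_i(U_j)\le\psi(2^j)\big(2^j/(i+1)\big)^\sigma,\qquad i\ge0 .$$
*Then $e_n(U)\le C\psi(n)$.*

*Proof.* Choose $\eta\in(0,1)$ with $(1+\eta)\sigma<\kappa$. For $x\ge1$ put $i_j:=\lfloor x\min(2^j/x,\,x/2^j)^\eta\rfloor$. If $2^j\ge x$, then $e_{i_j}(U_j)\le\psi(2^j)(2^j/x)^{(1+\eta)\sigma}$. If $2^j<x$, then (F1) gives $e_{2^j+i_j}(U_j)\le C\psi(2^j)2^{-(x/2^j)^{1-\eta}}$.

The indices sum to at most $C_0x$ and the bounds sum to at most $C\psi(x)$. This proves the claim for $n\ge C_0$. For smaller $n$ use $e_0(U)\le\sum_j\psi(2^j)2^{j\sigma}\le C\psi(1)$. $\square$

For $S:\ell_2^M\to X$ and an $n$-dimensional subspace $E\subset\ell_2^M$ put
$$v(S,E):=\left(\frac{\operatorname{vol}(B\cap E)}{\operatorname{vol}\{x\in E:\|Sx\|\le1\}}\right)^{1/n},\qquad v_n(S):=\max_{\dim E=n}v(S,E).$$
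Let $P_E$ be the orthogonal projection onto $E$. Comparing volumes gives
$$v(S,E)\le2^{1+i/n}e_i(SP_E).\tag{3.1}$$

**Lemma 3.2.** *Let $v_n(S)\le\psi(n)$ for $n\le M$, where $\psi$ has order greater than $1/2$. For every $\alpha>1/2$ there are orthogonal projections $P_j$ of rank at most $2^j$ such that $S=\sum_jSP_j$ and*
$$e_i(SP_j)\le C\psi(2^j)\big(2^j/(i+1)\big)^\alpha,\qquad i\ge0.$$
*In particular, $e_n(S)\le C\psi(n)$.*

*Proof.* Let $E\subset(\ker S)^\perp$ have dimension $n\in[2^j,2^{j+1})$. Take $V:\ell_2^n\to S(E)$ from (F4), and put $A:=V^{-1}S|_E$. Let $E'$ and $E''$ be spanned by the first $\lfloor n/2\rfloor$ and the first $n'':=\lfloor n/2\rfloor+1$ right singular vectors of $A$. Let $s$ be its $n''$-th singular number.

On $E''$ we have $|Ax|\ge s|x|$. Since $e_n(V^{-1})\le C$, the set $\{x\in E'':\|Sx\|\le1\}$ is covered by $2^n$ sets of Euclidean diameter at most $C/s$. Hence $s\le Cv(S,E'')\le C\psi(2^j)$.

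Let $P_j$ project onto $E\ominus E'$. Then $SP_j=VAP_j$ and $\|AP_j\|\le s$, which gives the required estimate. Start with $E=(\ker S)^\perp$ and repeat with $E'$ in place of $E$. The last assertion follows from Lemma 3.1. $\square$

Let $(\Omega,\nu)$ be a finite probability space and $u:\Omega\to B$. We call $Q\phi:=\int\phi\,u\,d\nu$ an *averaging operator*. For $1<p\le2$ we have $\mathbb E\|\langle G,u\rangle\|_{L_{p'}(\nu)}\le C(p)$. Thus (F2) gives
$$e_i(Q:L_p(\nu)\to\ell_2)\le C(p)(i+1)^{-1/2}.\tag{3.2}$$

In the rest of this section $k\ge1$ is an arbitrary number and $w(x):=\max(x/k,k/x)^\delta$. Let $Y$ be $\mathbb R^M$ with some norm, and let $\mathbf e_i$ be the unit vectors. We define a norm $[R]$ on operators $R:Y\to\ell_2^M$ and a function $\psi$ in two cases.

**Case A.** Here $r>1/2$, $[R]:=\|R\|$ and $\psi(x):=\omega(x)w(x)^3$.

**Case B.** Here $r>1$, the basis $(\mathbf e_i)$ is 1-unconditional in $Y$, and
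$$[R]:=\max\Big\{\sum_ia_i|R\mathbf e_i|:\ a\in B_Y,\ a\ge0\Big\},\qquad\psi(x):=\sqrt x\,\omega(x)w(x)^3 .$$

Fix $\delta=\delta(r)>0$ so small that $\psi$ and $\psi/w$ have order greater than $1/2$. The constants involved do not depend on $k$, and $\sum_jw(2^j)^{-2}\le C$.

**Theorem 3.3.** *Let $T:Y\to X$ satisfy (1.1). In either case $T=SR$, where $R$ is invertible, $[R]=1$ and $e_n(S)\le C\psi(n)$ for all $n\ge1$. The constant depends only on $r$, $b$ and, in Case A, the type 2 constant of $Y$.*

As in the theorems of John and Lewis, we choose $R$ by an extremal problem.

*Proof.* We may assume that $T$ is injective. Indeed, for small $\varepsilon$ the operator $(T,\varepsilon I):Y\to X\oplus Y$ satisfies (1.1) up to a constant, by (F1). A factorization of it gives one of $T$.

*Step 1. The extremal position.* Minimize
$$[R]\cdot\max_{n\le M}\frac{v_n(TR^{-1})}{\psi(n)}$$
over invertible $R$. This function is continuous and homogeneous of degree zero. On $\{[R]=1\}$ it tends to infinity near singular matrices, because $v_1(TR^{-1})=\|TR^{-1}\|$. So the minimum $\beta$ is attained at some $R$ with $[R]=1$. Put $S:=TR^{-1}$. By Lemma 3.2,
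$$e_n(S)\le C\beta\psi(n),\tag{3.3}$$
and we must prove $\beta\le C$.

Call $E$ *extremal* if $v(S,E)=\beta\psi(\dim E)$. Let $A$ be symmetric, and replace $R$ by $e^{\varepsilon A}R$ and $E$ by $e^{\varepsilon A}E$. This multiplies the denominator in the definition of $v(S,E)$ by the Jacobian of $e^{\varepsilon A}$ on $E$. That Jacobian is $1+\varepsilon\operatorname{tr}(AP_E)+O(\varepsilon^2)$. Hence the right derivative at $\varepsilon=0$ of the second factor is
$$-\beta\min_{E\text{ extremal}}\operatorname{tr}(AP_E)/\dim E .$$

The right derivative of $[e^{\varepsilon A}R]$ is $\max_{\Gamma\in\mathcal G}\operatorname{tr}(A\Gamma)$ for the following compact convex set $\mathcal G$. In Case A,
$$\mathcal G=\operatorname{conv}\{Ry\otimes Ry:\ y\in B_Y,\ |Ry|=1\}.$$
In Case B, $\mathcal G$ consists of the matrices $\sum_i\nu_iu_i\otimes u_i$, where $a$ is a maximizer in the definition of $[R]$ and
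$$\nu_i:=a_i|R\mathbf e_i|,\qquad u_i:=R\mathbf e_i/|R\mathbf e_i|.\tag{3.4}$$

By minimality, no $A$ strictly separates $\mathcal G$ from the convex hull of the extremal matrices $P_E/\dim E$. These two sets therefore meet. We obtain $\Gamma\in\mathcal G$ with
$$\Gamma=\sum_l\lambda_l\frac{P_{E_l}}{\dim E_l},\qquad\lambda_l>0,\quad\sum_l\lambda_l=1,\quad E_l\text{ extremal}.\tag{3.5}$$

*Step 2.* Put $U:=S\Gamma^{1/2}$. We show that
$$v_n(U)\le C\Lambda\,n^{-1/2}\psi(n)/w(n),\tag{3.6}$$
with $\Lambda=1$ in Case A and $\Lambda=\beta^{2/3}$ in Case B.

In Case A write $\Gamma=\sum\mu_iRy_i\otimes Ry_i$ as a convex combination. Put $Z:=\sum\sqrt{\mu_i}\,\xi_iy_i$ with independent standard normal $\xi_i$. Type 2 gives $\mathbb P(\|Z\|\le C)\ge1/2$. Also $TZ$ has the same law as $UG$. By (1.1) and Anderson's inequality,
$$\mathbb P\big(\|UG\|\le C\omega(n)\big)\ge2^{-n-1}.$$
Anderson's inequality also allows us to replace $G$ by $P_EG$. If $\dim E=n$, the set $\{x\in E:\|Ux\|\le C\omega(n)\}$ thus has volume at least $(2\pi)^{n/2}2^{-n-1}$. So $v_n(U)\le Cn^{-1/2}\omega(n)$, which implies (3.6).

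In Case B let $Q$ be the averaging operator given by (3.4). Then $QQ^*=\Gamma$, so $U(B)=SQ(B_{L_2(\nu)})$. Moreover $Q\phi=R(a\phi)$, so $SQ(B_{L_\infty(\nu)})\subset T(B_Y)$. Truncation at a level $\tau>0$ gives
$$B_{L_2}\subset\tau B_{L_\infty}+\tau^{-1/2}B_{L_{4/3}} .$$
By (1.1), (3.2) and (3.3),
$$e_{3n}(U)\le C\tau\,\omega(n)+C\tau^{-1/2}\beta\,\omega(n)w(n)^3 .$$
Taking $\tau=\beta^{2/3}w(n)^2$ and using (3.1) proves (3.6).

*Step 3.* Choose $\alpha>1/2$ so that $\psi$ has order greater than $\alpha$. Apply Lemma 3.2 to $U$ with the bound (3.6), obtaining projections $P_j$. Let $\Gamma^{-1/2}$ denote the pseudoinverse of $\Gamma^{1/2}$. By (3.5),
$$\sum_l\frac{\lambda_l}{\dim E_l}\|P_j\Gamma^{-1/2}P_{E_l}\|_{HS}^2=\operatorname{tr}(P_j\Gamma^{-1/2}\Gamma\Gamma^{-1/2})\le2^j .$$
Divide by $2^jw(2^j)^2$ and sum over $j$. We find an extremal $E=E_l$, of dimension $n$ say, such that
$$\|P_j\Gamma^{-1/2}P_E\|_{HS}\le C\sqrt{n2^j}\,w(2^j)\quad\text{for all }j .$$

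The space $E$ lies in the range of $\Gamma$. Hence $SP_E=\sum_jU_j$, where $U_j:=(UP_j)(P_j\Gamma^{-1/2}P_E)$. By (F2), every operator $A$ between Euclidean spaces satisfies $e_i(A)\le C\|A\|_{HS}(i+1)^{-1/2}$. Therefore
$$e_i(U_j)\le C\Lambda\sqrt n\;2^{-j/2}\psi(2^j)\big(2^j/(i+1)\big)^{\alpha+1/2}.$$
Lemma 3.1, applied with the function $x^{-1/2}\psi(x)$, gives $e_n(SP_E)\le C\Lambda\psi(n)$. Now (3.1) yields
$$\beta\psi(n)=v(S,E)\le C\Lambda\psi(n).$$
Thus $\beta\le C$ in Case A and $\beta\le C\beta^{2/3}$ in Case B. $\square$

**Proposition 3.4.** *Let $T$ be as in Theorem 1.3, $k\ge1$, and $\psi$ as in Case B. There are an averaging operator $Q$ and $S:\ell_2^M\to X$ with $e_n(S)\le C\psi(n)$ and*
$$T(B_Y)\subset SQ(B_{L_p(\nu)})+\omega(k)B_X .$$

*Proof.* Since $T$ is compact, $T^{**}$ maps $B_{Y^{**}}$ into the closure of $T(B_Y)$. The lattice $Y^{**}$ is order complete and $p$-convex with the same constant. By Freudenthal's spectral theorem, any finite subset of it can be approximated by combinations of finitely many disjoint positive vectors. Apply this to the preimages of a fine net of $T(B_Y)$.

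At the cost of the term $\omega(k)B_X$, we may thus assume that $Y$ is as in Case B. After an equivalent renorming we may also assume $M_p=1$ [LiT, 1.d.8].

Take $S,R$ from Theorem 3.3, and let $Q$ be given by (3.4). The remaining argument is Maurey's change of density. For $y\in B_Y$ and $0\le\varepsilon\le1$, the vector $((1-\varepsilon)a^p+\varepsilon|y|^p)^{1/p}$ lies in $B_Y$. So
$$\sum_i|R\mathbf e_i|\big((1-\varepsilon)a_i^p+\varepsilon|y_i|^p\big)^{1/p}\le1,$$
with equality at $\varepsilon=0$. Since $p>1$, this forces $a_i>0$ whenever $y_i\ne0$. Differentiating at $0$ gives $\sum_i\nu_i|y_i/a_i|^p\le1$. Hence $Ry=Q(y/a)\in Q(B_{L_p(\nu)})$. $\square$

## 4. Upper estimates of the $(N,m)$-entropy numbers

*Proof of Theorem 1.2.* By compactness we may replace $Y$ by a finite-dimensional subspace, at an extra error $\omega(k)$. Case A of Theorem 3.3 gives $T(B_Y)\subset S(B)$ with $e_n(S)\le C\psi(n)$. Since $\psi(k)=\omega(k)$, Theorem 2.1 completes the proof. $\square$

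For Theorem 1.3 we need to approximate $Q(B_{L_p})$. In the next two lemmas $Q$ is any averaging operator, $1<p<2$, $q:=p'$ and $N\ge3$. Constants depend only on $p$. We write $A_1(D)$ for the convex hull of $\pm D$. The exponent $q/2$ that results is familiar from embeddings of subspaces of $L_q$ [BLM]. Here we need a one-sided estimate with no logarithmic loss in the error.

**Lemma 4.1.** *There is $D\subset B$ with $\#D\le2N$ such that, for all $\phi$,*
$$d\big(Q\phi,\ 4\|\phi\|_1A_1(D)\big)\le CN^{-1/2}\ln N\,\|\phi\|_2,\tag{4.1}$$
$$d\big(Q\phi,\ 4(\ln N)^{2/(q-2)}\|\phi\|_1A_1(D)\big)\le CN^{-1/q}\|\phi\|_p.\tag{4.2}$$

*Proof.* For a unit vector $\theta$ put $f_\theta:=\langle\theta,u\rangle$. We first find $z_1,\dots,z_N\in\Omega$ such that, for all $\theta$ and $\tau>0$,
$$\tau\ge4\max_i|f_\theta(z_i)|\quad\Longrightarrow\quad\nu(|f_\theta|\ge\tau)\le\frac{C\ln N}{N\tau^2}.\tag{4.3}$$

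Take the $z_i$ independently with law $\nu$, and use the double sampling argument of Vapnik and Chervonenkis. Fix a dyadic $\tau\in[N^{-1/2},1]$ and put $\mu:=C_0\ln N/(N\tau^2)$. Call the sample bad if some $\theta$ satisfies $\max_i|f_\theta(z_i)|\le\tau/2$ and $\nu(|f_\theta|\ge\tau)\ge\mu$. In that event, with conditional probability at least $1/2$, an independent sample $(z_i')$ has at least $\mu N/2$ points with $|f_\theta|\ge\tau$.

Given the $2N$ points, (F2) supplies a $\tau/8$-net of $B$ for the maximum of $|f_\theta|$ over them. Its size is at most $\exp(C\tau^{-2}\ln N)$. Swap $z_i$ and $z_i'$ independently at random. For a fixed net element, consider the event that its absolute value is at most $5\tau/8$ on the whole first sample and at least $7\tau/8$ at $\mu N/2$ or more points of the second. Its probability is at most $2^{-\mu N/2}$.

For large $C_0$ the sample is therefore bad with probability at most $N^{-2}$. Some sample is good for all the dyadic $\tau$, and (4.3) follows.

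Next put $\tau_0:=(\ln N)^{-1/(q-2)}$. Let $\Theta$ be the set of unit $\theta$ with $\int_{|f_\theta|\ge\tau_0}|f_\theta|^q\,d\nu\ge2/N$. Let $D'\subset\Theta$ be a finite set whose pairwise inner products are at most $\tau_0^2/2$ in absolute value. For $x\in B$ put $J:=\{\theta\in D':|\langle\theta,x\rangle|\ge\tau_0\}$. Bounding the norm of the Gram matrix gives
$$\sigma:=\sum_{\theta\in J}\langle\theta,x\rangle^2\le1+\#J\,\tau_0^2/2\le1+\sigma/2 .$$
So $\sigma\le2$. Taking $x=u(z)$ and integrating gives $\#D'\le N$. Choose $D'$ maximal, and put $D:=D'\cup\{u(z_i)\}$.

Let $\lambda:=\max_{g\in D}|\langle\theta,g\rangle|$. Integrating (4.3) gives
$$\|(|f_\theta|-4\lambda)_+\|_2\le CN^{-1/2}\ln N.$$
If $\theta\notin\Theta$, it also gives
$$\|(|f_\theta|-4\lambda)_+\|_q^q\le\frac2N+\frac{C\ln N}N\int_0^{\tau_0}\tau^{q-3}d\tau\le\frac CN .$$
If $\theta\in\Theta$, maximality gives $\lambda\ge\tau_0^2/2$, so $|f_\theta|\le1\le4\tau_0^{-2}\lambda$. In both cases $\|(|f_\theta|-4\tau_0^{-2}\lambda)_+\|_q\le CN^{-1/q}$.

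By Hölder's inequality,
$$\langle\theta,Q\phi\rangle\le4\tau_0^{-2}\lambda\|\phi\|_1+CN^{-1/q}\|\phi\|_p$$
for all unit $\theta$. Separation gives (4.2). The $L_2$ bound gives (4.1) in the same way. $\square$

**Lemma 4.2.** *There is $D\subset B$ with $\#D\le4N$ such that every $x\in Q(B_{L_p})$ satisfies*
$$d\Big(x,\ C\big(|x|+(\ln N)^{-1/2}\big)A_1(D)\Big)\le CN^{-1/q}.$$

*Proof.* Let $x=Q\phi$ with $\|\phi\|_p\le1$. On $\tilde\Omega:=\Omega\times\{\pm1\}$, with uniform signs, define
$$\tilde u(z,\pm):=\pm u(z),\qquad h(z,\pm):=1-\|\phi\|_1+2(\pm\phi(z))_+ .$$
Then $h$ is a probability density, $\|h\|_p\le3$ and $\int h\tilde u=x$.

Let $s:=\lceil c\ln N\rceil$. On $\tilde\Omega^s$ put $H:=h^{\otimes s}$ and $g:=s^{-1}\sum_{i\le s}\tilde u(z_i)$. By independence,
$$\int Hg=x,\qquad\int H|g|\le|x|+s^{-1/2}.$$
Put $A:=(3^pe)^{1/(p-1)}$. Write $H=H_1+H_2$, where $H_1:=H\mathbf 1_{\{H\le A^s\}}$. Then $\int H_2\le3^{ps}A^{-(p-1)s}=e^{-s}$.

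To $\int H_1g$ apply (4.1) on $\tilde\Omega^s$, with the vectors $g/|g|$ (zero where $g=0$) and the function $H_1|g|$. The coefficient of $A_1(D)$ is at most $4(|x|+s^{-1/2})$. The error is at most $CA^sN^{-1/2}\ln N$. This is at most $CN^{-1/q}$ if $c\ln A<1/2-1/q$.

Next, $\int H_2g=\int h_2\tilde u$, where $h_2$ is the mean of the $s$ marginals of $H_2$. Here $0\le h_2\le h$ and $\|h_2\|_1\le N^{-c}$. So (4.2) on $\tilde\Omega$ gives a coefficient at most $C(\ln N)^{-1/2}$ and an error at most $CN^{-1/q}$.

The two sets supplied by Lemma 4.1 do not depend on $\phi$. Their union is the required $D$. $\square$

*Proof of Theorem 1.3.* Take $S$ and $Q$ from Proposition 3.4, and recall that $\psi(k)=\sqrt k\,\omega(k)$. If $p=2$, then $e_n(SQ)\le Cn^{-1/2}\psi(n)$ by (3.2). Theorem 2.1 applied to $SQ$ gives the result.

Let $p<2$ and $N\ge3$. By (3.2), the symmetric convex set $\mathcal K:=Q(B_{L_p})$ contains a net of at most $N$ points with radius $C(\ln N)^{-1/2}$. So each $x\in\mathcal K$ is a net point plus $2x'$, with $x'\in\mathcal K$ and $|x'|\le C(\ln N)^{-1/2}$. Apply Lemma 4.2 to $x'$. By Maurey's sampling argument, each point of $A_1(D)$ is within $m^{-1/2}$ of $\Sigma_m(D)$. Hence
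$$\epsilon_{5N,m+1}(\mathcal K,\ell_2)\le C\big((m\ln N)^{-1/2}+N^{-1/q}\big)\le C\big(k^{-1/2}+N^{-1/q}\big).$$
The remainder lies in a Euclidean ball of this radius. We approximate its image under $S$ by Theorem 2.1 and obtain
$$\epsilon_{6N,3m}(T)\le C\big(k^{-1/2}+N^{-1/q}\big)\sqrt k\,\omega(k).$$
For $m\ge18$ apply this to $(\lfloor N/6\rfloor,\lfloor m/6\rfloor)$. For $m<18$ use $\epsilon_{N,m}(T)\le e_{\lfloor\log_2N\rfloor}(T)\le C\omega(k)$. $\square$

## 5. Lower estimates of the $(N,m)$-entropy numbers

*Proof of Theorem 1.1.* Suppose $\epsilon_{N,m}(W,X)<\varepsilon=\omega(k)/\Lambda$ with $\Lambda\ge2$. Cover $W$ by $2^{\lceil k\rceil}$ balls of radius $C\omega(k)$, and enlarge their radii by $\varepsilon$. The approximants lie in the intersections of these balls with at most $e^k$ subspaces of dimension at most $m$. Each intersection is covered by $(C\Lambda)^m$ balls of radius $\varepsilon$.

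Thus $e_n(W)\le2\varepsilon$ for $n=\lceil Ck\ln\Lambda\rceil$. The lower bound on $e_n(W)$ gives $c(\ln\Lambda)^{-r-1}\le2/\Lambda$. So $\Lambda\le C$. $\square$

*Proof of Theorem 1.4.* We count sign patterns as in [AFR]. Warren's theorem [W] states that $L$ real polynomials of degree at most two in $v\le L$ variables have at most $(8eL/v)^v$ sign patterns without zeros.

Let $C_1$ be a large integer, $n:=\lceil C_1k\rceil$, $M:=C_1N$ and $L:=Mn$. Call an $M\times n$ sign matrix *approximable* if there is a set $D$ of $N$ vectors such that every row is at distance less than $\sqrt n/4$ from $\Sigma_m(D)$.

There are at most $e^{kM}\le e^{L/C_1}$ choices of the $M$ index sets. Once they are fixed, the entries of the approximating matrix are quadratic polynomials in $Nn+Mm\le2L/C_1$ variables. After a small perturbation none of these entries vanishes. Their signs differ from the given matrix in at most $L/16$ places. A Hamming ball of radius $L/16$ has at most $2^{0.34L}$ points. So the number of approximable matrices is at most
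$$e^{L/C_1}(4eC_1)^{2L/C_1}2^{0.34L}<2^L .$$

Take a matrix that is not approximable. Let $T_0:\ell_p^M\to\ell_2^n$ send $\mathbf e_i$ to its $i$-th row divided by $\sqrt n$. Then $\epsilon_{N,m}(T_0)\ge1/4$.

The coordinates of $T_0^*G$ are standard normal. So $\mathbb E\|T_0^*G\|_{p'}\le C\Lambda$, where $\Lambda=M^{1/p'}$ for $p>1$ and $\Lambda=\sqrt{\ln M}$ for $p=1$. By (F2) and (F1),
$$e_i(T_0)\le C\Lambda\,i^{-1/2}\quad(1\le i\le n),\qquad e_i(T_0)\le C\Lambda\,n^{-1/2}2^{-i/n}\quad(i>n).$$
Since $r>1/2$, the operator $T:=c\,\omega(n)\sqrt n\,\Lambda^{-1}T_0$ satisfies (1.1). It has the stated lower bound. Coordinate projections transfer the example to $\ell_p$ and $\ell_2$. $\square$

*Proof of Corollary 1.5.* Here $k\asymp m\ln m$.

(i) Choose $q\in(q_0,2a)$. The lattice $Y^*$ has a cotype smaller than $q$, so it is $q$-concave and $Y$ is $q'$-convex [LiT, 1.f.7, 1.d.4]. Since $k^{1/2}N^{-1/q}$ is bounded, Theorem 1.3 applies.

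(ii) By the Maurey–Pisier theorem [MP], $Y^*$ contains a 2-isomorphic copy of $\ell_{q_0}^M$ for every $M$. With $p=q_0'$, duality gives $J:Y\to\ell_p^M$ such that $\frac13B_{\ell_p^M}\subset J(B_Y)\subset B_{\ell_p^M}$. Compose $J$ with the operator just constructed. Any positive $\eta<1/2-a/q_0$ is admissible. $\square$

## 6. Rate of convergence of the RWCGA

We prove Theorem 1.6. In both cases we show that, given $\eta\in(0,1)$, there is a dictionary for which
$$\|f_{2^{j+1}}\|\le\max\big\{C_\eta\,\omega(j2^j),\ e^{-c/\eta}\|f_{2^j}\|\big\},\qquad j\ge j_0(\eta),\tag{6.1}$$
with $c>0$ independent of $\eta$. Choose $\eta$ so that $e^{-c/\eta}\le2^{-r-1}$. The norms $\|f_m\|$ do not increase and $W$ is bounded, so the theorem follows by induction on $j$.

*Proof of (6.1) in case (i).* Decreasing $p$ slightly, we may assume $q:=p'>2$ and $a>q/2$. Put $b_j:=C2^{j/2}\omega(2^j)$ with a large $C$.

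Apply Proposition 3.4 with $k=2^j$, $j\ge0$. By (3.1), the $2^j$-th singular number of $S$ is at most $4e_{2^j}(S)\le b_j$. By Lemma 4.2, $Q(B_{L_p})$ lies within $C2^{-j/q}$ of a subspace $L$ of dimension at most $C2^j$. Let $E_j$ be spanned by $E_{j-1}$, by $S(L)$, and by the first $2^j$ left singular vectors of $S$. Here $E_{-1}:=\{0\}$. Then $\dim E_j\le C2^j$, and $d(f,E_j)\le Cb_j2^{-j/q}\to0$ for $f\in W$.

Let $P_j$ be the projection onto $H_j:=E_{j+1}\ominus E_j$, $j\ge-1$. For $j\ge0$ the map $Q_j:=b_j^{-1}P_jSQ$ is an averaging operator into $H_j$. Every $f\in W$ satisfies
$$P_jf=b_jx+z,\qquad x\in Q_j(B_{L_p}),\quad|x|\le C2^{-j/q},\quad|z|\le\omega(2^j).\tag{6.2}$$

For $l\ge2$ and $j\le l$, apply Lemma 4.2 with $N=2^l$ to two operators. One is $Q_j$, when $j\ge0$. The other is the averaging operator whose vectors $u$ are uniformly distributed on an orthonormal basis of $H_j$. List the resulting sets in order of increasing $l$, alternating with an orthonormal basis of $(\bigcup_jE_j)^\perp$ while it lasts. This is our dictionary.

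Fix $a'\in(q/2,a)$. For large $m$, the set $\mathcal D(N_m)$ contains all the sets with $l=\lceil a'\log_2m\rceil$. Put
$$\theta_j:=P_jf_{m-1},\qquad\lambda:=\max_{g\in\mathcal D(N_m)}\langle f_{m-1},g\rangle,\qquad K:=\eta m\ln m .$$
Each dictionary element lies in one of our mutually orthogonal subspaces. Hence $|\theta_j|^2=\langle\theta_j,P_jf\rangle$ and $\|f_{m-1}\|^2=\sum_j|\theta_j|^2$.

Let $2^j\le K$, $\theta_j\ne0$ and $n=\dim H_j$. The vector $n^{-1/2}\theta_j/|\theta_j|$ lies in the image of $B_{L_2}\subset B_{L_p}$ under the second operator. Lemma 4.2 gives
$$n^{-1/2}|\theta_j|\le C\big(n^{-1/2}+(\ln m)^{-1/2}\big)\lambda+Cm^{-a'/q}|\theta_j|.$$
For large $m$ the last term is absorbed, because $a'/q>1/2$. So $|\theta_j|^2\le C(1+2^j/\ln m)\lambda^2$. These terms sum to at most $C\eta m\lambda^2$. The same inequality, applied to an arbitrary vector of $H_j$, shows that the dictionary has dense span.

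Let $2^j>K$. If $j\le l$, then (6.2) and Lemma 4.2 give
$$|\theta_j|^2\le Cb_j(\ln m)^{-1/2}\lambda+C\big(b_jm^{-a'/q}+\omega(2^j)\big)|\theta_j| .$$
If $j>l$, this follows from (6.2) alone. These terms sum to at most $C\sqrt{\eta m}\,\omega(K)\lambda+C\omega(K)\|f_{m-1}\|$.

Altogether, for $m\ge m_0(\eta)$,
$$\|f_{m-1}\|^2\le C_2\big(\eta m\lambda^2+\omega(K)^2\big),$$
with $C_2$ independent of $\eta$. The greedy step gives $\|f_m\|^2\le\|f_{m-1}\|^2-t^2\lambda^2$. So either $\|f_{m-1}\|^2\le2C_2\omega(K)^2$, or
$$\|f_m\|^2\le\Big(1-\frac{t^2}{2C_2\eta m}\Big)\|f_{m-1}\|^2 .$$
Applying this for $2^j<m\le2^{j+1}$ proves (6.1). $\square$

Case (ii) needs one more lemma. A space with $\rho(u)\le\gamma u^2$ has type 2 [LiT, 1.e.16].

**Lemma 6.1.** *Let $E$ be an $n$-dimensional subspace of a type 2 space, and let $1\le s\le n$. There is $D\subset B_E$ with $\#D\le Cne^s(s+\ln n)$ such that $\max_{g\in D}F(g)\ge c\sqrt{s/n}\,\|F\|$ for all $F\in E^*$.*

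*Proof.* Give $E$ the Euclidean structure of the ellipsoid of least volume containing $B_E$. By John's theorem, $I=\sum c_iu_i\otimes u_i$ with $c_i>0$, $\|u_i\|=1$ and $\sum c_i=n$. Type 2 gives $\mathbb E\|G\|^2\le Cn$. So $A:=\{z:\|z\|\le C\sqrt n,\ F(z)\ge0\}$ has Gaussian measure at least $1/4$.

Take $x\in B_E$ with $F(x)=\|F\|$; then $|x|\le1$. The formula for a shifted Gaussian density and the Cauchy–Schwarz inequality give $\mathbb P(G\in A+\sqrt s\,x)\ge e^{-s}/16$. So each set
$$\{z:\ \|z\|\le(C+1)\sqrt n,\ F(z)\ge\sqrt s\,\|F\|\}$$
has measure at least $e^{-s}/16$.

This family has VC-dimension at most $n+1$. For a family of VC-dimension $d$, some $C(d/\varepsilon)\ln(d/\varepsilon)$ points meet all members of measure at least $\varepsilon$ [HW]. Keep those points of norm at most $(C+1)\sqrt n$ and divide them by this number. $\square$

*Proof of (6.1) in case (ii).* Combine nearly optimal subspaces of dyadic dimensions with a dense sequence. This gives nested subspaces $E_j$ with dense union, of dimension $n_j=\lceil\eta j2^j\rceil$, such that $\delta_j:=\sup_{f\in W}d(f,E_j)\le C\omega(n_j)$.

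For large $j$, take $D_j\subset E_j$ from Lemma 6.1 with $s=(a-1)j/2$. Then $\#D_j=o(2^{aj})$. Fill the dictionary positions $N_{2^j}+1,\dots,N_{2^{j+1}}$ first with $D_j$ and then with arbitrary elements of $B_{E_j}$. Fill the initial positions from the first of the subspaces used. For large $j$,
$$D_j\subset\mathcal D(N_m)\subset E_j\qquad\text{whenever }3\cdot2^{j-1}<m\le2^{j+1}.$$

For such $m$ we have $d(f_{m-1},E_j)\le\delta_j$. If $\|f_{m-1}\|>3\delta_j$, the restriction of $F_{f_{m-1}}$ to $E_j$ therefore has norm at least $1/2$. Then $F_{f_{m-1}}(\varphi_m)^2\ge c/(\eta2^j)$.

The definition of $\rho$ gives $\|h-\lambda g\|\le\|h\|-\lambda F_h(g)+2\gamma\lambda^2/\|h\|$ for $h\ne0$ and $\|g\|\le1$. Minimizing over $\lambda$ yields
$$\|f_m\|\le\Big(1-\frac{F_{f_{m-1}}(\varphi_m)^2}{8\gamma}\Big)\|f_{m-1}\|\le\Big(1-\frac{c}{\eta2^j}\Big)\|f_{m-1}\|.$$
There are $2^{j-1}$ such steps, and (6.1) follows. $\square$
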